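# A SHORT PROOF OF THE TASK RETRIEVAL AND TASK LEARNING BOUNDS FOR IN-CONTEXT LEARNING ON MARKOVIAN DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Bayes predictor whose prior consists of $K$ random Markov chains can respond to a prompt of length $n$ by selecting one chain (*task retrieval*) or by estimating transition probabilities (*task learning*). Anonymous (2027) proved that the retrieval error is exponentially small in $n/K$, and that the learning error is $O(K^{-1/2})$ when $n/K$ is small. We give a short, self-contained proof of the full theorem with explicit constants. All the likelihood estimates come from differentiating the log-likelihood once along rays from its maximizer. Each half of the theorem then follows from Markov's inequality, applied to a fractional moment for retrieval and to an exponential moment for learning. We also recover the accompanying guarantee for pretrained transformers.

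## 1 INTRODUCTION

Pretrained transformers can solve tasks that are specified only in their input, an ability known as *in-context learning* (ICL) (Brown et al., 2020). A model may do so by recognizing a task from pretraining or by fitting a rule to the prompt (Pan et al., 2023; Lin & Lee, 2024). Experiments link the choice to the number of pretraining tasks and to the length of the prompt (Raventós et al., 2023; Park et al., 2025).

For binary Markov chains, the main theorem of Anonymous (2027, Theorem 3.3) quantifies this link. Its proof, the only earlier one we know, rests on four technical lemmas. They involve Stirling estimates, a nonlinear change of variables, conditional laws given a minimum, and moment and range calculations for Bernstein's inequality. We show that all of these can be avoided. Appendix A discusses related work and the origins of our tools.

**Our contributions.**

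- **One identity for the likelihood.** A formula for a radial derivative gives the three estimates that the theorem needs (Lemma B.1).
- **One moment bound for each regime.** Comparing each task with the best of the *other* tasks removes the conditioning on the winner. Rewriting the deviation of a ratio as the sign of a sum removes the separate treatment of numerator and denominator (Section B.3).
- **Full strength.** Theorem 3.3 has the original hypotheses, rates and confidence levels. It also yields the original transformer guarantee (Theorem 3.4).

**Notation.** We write $[K]=\{1,\dots,K\}$ and $\mathbb I\{A\}$ for the indicator of $A$. Logarithms are natural.

## 2 PROBLEM SETUP

**Markov chain model.** A task is a point $(p,q)\in(0,1)^2$, identified with the transition matrix
$$
\boldsymbol P(p,q)=\begin{bmatrix}1-p&p\\ q&1-q\end{bmatrix}
$$
on the states $\{0,1\}$. All tasks share one initial distribution $\boldsymbol\mu$, which gives positive mass to both states.

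**Definition 2.1.** *The pretraining task family consists of independent uniform points $(p^{(k)},q^{(k)})$, $k\in[K]$, of $(0,1)^2$. Their transition matrices are denoted by $\boldsymbol P^{(k)}$. The finite prior gives mass $1/K$ to each of these tasks.*

**Pretraining and prediction.** A pretraining sequence is a trajectory of a task drawn from the finite prior. A predictor $f$ maps a prefix $s_{1:n}\in\{0,1\}^n$ to a probability $f(s_{1:n})\in(0,1)$ for the event $s_{n+1}=1$. It is scored by the cross-entropy $\ell(s,y)=-s\log y-(1-s)\log(1-y)$.

## 3 MAIN RESULTS

Section 3.1 recalls the definitions of Anonymous (2027). Section 3.2 states the main theorem and compares the two proofs, and Section 3.3 treats transformers. The theorems keep their original numbers.

### 3.1 Preliminary Setup

For a prefix $s_{1:n}$, let $N_{ij}$ count its transitions from $i$ to $j$, and let $N_i=N_{i0}+N_{i1}$. Thus $N_0+N_1=n-1$. When $N_0,N_1>0$, put $\hat p=N_{01}/N_0$ and $\hat q=N_{10}/N_1$. The likelihood is
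$$
\mathbb P(s_{1:n}\mid p,q)=\mu_{s_1}\,p^{N_{01}}(1-p)^{N_{00}}\,q^{N_{10}}(1-q)^{N_{11}}. \tag{1}
$$

**Definition 3.1.** *For $\eta,\gamma\in(0,1/2)$, a prefix with $N_0,N_1>0$ is $(\eta,\gamma)$-regular when $\hat p,\hat q\in[\eta,1-\eta]$ and $N_0/(n-1)\in[\gamma,1-\gamma]$.*

**Bayes predictors.** Under any prior, the expected cross-entropy is minimized by the conditional probability of $s_{n+1}=1$ given $s_{1:n}$. We call this predictor $f_K^*$ for the finite prior and $f^*_{\rm unif}$ for the uniform prior on $(0,1)^2$. The following standard formulas are checked in Section B.1.

**Lemma 3.2.** *With $\alpha_k=\mathbb P(s_{1:n}\mid p^{(k)},q^{(k)})\big/\sum_j\mathbb P(s_{1:n}\mid p^{(j)},q^{(j)})$,*
$$
f_K^*(s_{1:n})=\sum_{k=1}^K\alpha_k\boldsymbol P^{(k)}_{s_n,1},\qquad f^*_{\rm unif}(s_{1:n})=\frac{N_{s_n,1}+1}{N_{s_n}+2}. \tag{2}
$$

### 3.2 Analysis of the Finite-Prior Bayes Predictor

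**Theorem 3.3** (Anonymous, 2027, here with explicit constants). *Let $\eta,\gamma\in(0,1/2)$ and set*
$$
\kappa_1=\frac{e\pi}{\gamma},\qquad \kappa_2=\frac{8}{\eta\sqrt\gamma},\qquad c=\frac{\eta^2}{32}.
$$
*Take any $(\eta,\gamma)$-regular prefix $s_{1:n}$, any integer $K\ge1$ and any $\delta\in(0,1]$. Sample the tasks as in Definition 2.1, and let $k^\star$ be the smallest index of a task of maximal likelihood.*

*(i) **Task retrieval:** With probability at least $1-\delta$,*
$$
\big|f_K^*(s_{1:n})-\boldsymbol P^{(k^\star)}_{s_n,1}\big|\le e\exp\Big(-\frac{\delta n}{\kappa_1K}\Big). \tag{3}
$$

*(ii) **Task learning:** Provided that $n/K\le c/\log(3/\delta)$, with probability at least $1-\delta$,*
$$
\big|f_K^*(s_{1:n})-f^*_{\rm unif}(s_{1:n})\big|\le\kappa_2\sqrt{\frac{\log(3/\delta)}{K}}. \tag{4}
$$

The original form of (3) has the prefactor $2e$. The complete proof is in Appendix B. We make two remarks on it.

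- **Why one derivative suffices.** Let $L$ be the negative log-likelihood, normalized to vanish at $(\hat p,\hat q)$, and let $r$ be the distance from that point. Then $\partial_rL$ is at least a constant times $nr$ everywhere, and is of that order near $r=0$. Since the area element is $r\,dr\,d\psi$, the value of $L$ at a random task has density $O(1/n)$. This separates the best task from the rest. The same derivative shows that the likelihood has width of order $n^{-1/2}$, which is what the learning bound uses.

- **What is removed.** The table matches each lemma of Anonymous (2027) with its replacement.

| Original step | Replacement |
|---|---|
| Lemma C.3: two-sided Stirling estimates for Beta functions | The area of one disc |
| Lemma C.4: signed square roots of relative entropies as coordinates, with Jacobian bounds | The inequality $\partial_rL\ge2\gamma nr$ |
| Lemma C.5: the law of the losing tasks given the winner, then integration over the law of the minimum | Independence of one task from the others |
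| Lemma C.6: Beta moments under the squared likelihood, a maximization with boundary cases, and separate Bernstein and Chernoff bounds | One pointwise bound and one exponential moment |

> **Takeaway:** Both halves of the theorem follow from one radial derivative and Markov's inequality.

### 3.3 What Follows for Pretrained Transformers?

Let $\rho_K$ and $\rho_{\rm unif}$ be the laws of a token sequence under the finite and uniform priors. Let $\mathcal E_n$ be the set of regular prefixes of length $n$. For predictors $f$ and $g$, put
$$
\mathrm{RMSE}_n(f,g)^2=\mathbb E_{\rho_{\rm unif}}\big[(f(s_{1:n})-g(s_{1:n}))^2\mid\mathcal E_n\big].
$$
The excess risk of $f$ at length $n$ is
$$
\epsilon_{K,n}=\mathbb E_{\rho_K}\big[\ell(s_{n+1},f(s_{1:n}))-\ell(s_{n+1},f_K^*(s_{1:n}))\big].
$$

**Theorem 3.4** (Anonymous, 2027). *Let $\eta,\gamma,c$ be as above, let $n\ge2$ satisfy $\rho_{\rm unif}(\mathcal E_n)>0$, and let $\delta\in(0,1)$. Put $u=\log(12n^2/\delta)$ and assume $n/K\le c/u$. With probability at least $1-\delta$ over the tasks, every predictor $f$ satisfies*
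$$
\mathrm{RMSE}_n(f,f_K^*)\le c_2\sqrt{\epsilon_{K,n}},\qquad \mathrm{RMSE}_n(f,f^*_{\rm unif})\le c_2\Big(\sqrt{u/K}+\sqrt{\epsilon_{K,n}}\Big),
$$
*where $c_2$ depends only on $(\eta,\gamma)$.*

In particular, $f$ may be a transformer trained on the sampled tasks. Appendix C gives the deduction, which follows the original one.

## 4 CONCLUSION

We have reduced the retrieval and learning bounds to one elementary lemma and two moment computations. The proof also shows where the ratio $n/K$ comes from. The tasks whose likelihood is within a fixed factor of the maximum occupy an area of order $1/n$, so the expected number of pretraining tasks among them is of order $K/n$.

# Appendices

## A RELATED WORK

**Retrieval and learning on Markov data.** Park et al. (2025) and Gibson et al. (2026) compare transformers trained on finitely many chains with memorizing and generalizing predictors. The abstract of *A Unified Perspective* (2026) announces exponential retrieval at low task diversity and convergence to the empirical predictor at high diversity.

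The closest work is Anonymous (2027), to whom the model and both theorems are due. We keep their normalization of the likelihood and their idea that a density bound for the log-likelihood drives retrieval. Our Lemma B.1(ii) is essentially their inequality (38), and Lemma B.1(iii) is an explicit form of the lower bound in their Lemma C.3. Our contribution is the shorter route to these estimates and from them to the theorem.

**Importance sampling.** The predictor $f_K^*$ is a self-normalized importance sampling estimate of $f^*_{\rm unif}$, and retrieval corresponds to weight collapse. The general mean squared error bound for bounded test functions (Agapiou et al., 2017; Sanz-Alonso & Wang, 2020) gives $O(n/K)$ here, which loses a factor $n$ against the square of (4). Kuzborskij & Szepesvári (2019) prove tail bounds for general weighted averages. We use none of these results.

**Origins of the tools.** The probabilistic devices below are classical. Fixing all random scores but one is the idea behind the isolation lemma (Mulmuley et al., 1987) and its version for bounded densities (Beier & Vöcking, 2004). Taking fractional moments of a sum term by term is standard for disordered systems (Aizenman & Molchanov, 1993; Derrida et al., 2009). Clearing the random denominator of a ratio is Fieller's device (Fieller, 1954), and the exponential moment argument is the usual one of Chernoff (1952).

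## B CHARACTERIZATION OF THE BAYES PREDICTOR

### B.1 Proof of Lemma 3.2

*Proof.* By the Markov property, each Bayes predictor is the posterior mean of $\boldsymbol P_{s_n,1}$. Under the finite prior, task $k$ has posterior mass $\alpha_k$. Under the uniform prior, (1) shows that $\boldsymbol P_{s_n,1}$ has posterior law $\mathrm{Beta}(N_{s_n,1}+1,N_{s_n,0}+1)$, whose mean is the fraction in (2). □

### B.2 The Likelihood Along Rays

Fix a regular prefix and put $\nu=\gamma n/2$. Since $n\ge2$, we have $N_0,N_1\ge\gamma(n-1)\ge\nu$. For a uniform point $(p,q)$ of the unit square, define
$$
w=e^{-L}=\frac{\mathbb P(s_{1:n}\mid p,q)}{\mathbb P(s_{1:n}\mid\hat p,\hat q)},\qquad Z=\mathbb E\,w.
$$
We use polar coordinates $(p,q)=(\hat p+r\cos\psi,\ \hat q+r\sin\psi)$. The square is convex, so it is described by $0\le r<R(\psi)$ for some function $R$.

**Lemma B.1.** *We have $0<w\le1$, and:*

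*(i) $wr^2\le 1/(4\nu)$;*

*(ii) $\mathbb E\,\phi(L)\le\dfrac{\pi}{\gamma n}\displaystyle\int_0^\infty\phi(y)\,dy$ for every measurable $\phi\ge0$;*

*(iii) $Z\ge\eta^2/(2n)$.*

*Proof.* Differentiating the logarithm of (1) gives $\partial_pL=N_0(p-\hat p)/(p(1-p))$, and likewise for $q$. Hence
$$
\partial_rL=r\left(\frac{N_0\cos^2\psi}{p(1-p)}+\frac{N_1\sin^2\psi}{q(1-q)}\right)\ \ge\ 4\nu r. \tag{5}
$$

(i) Since $L=0$ at $r=0$, integration gives $L\ge2\nu r^2$. Thus $w\le1$ and $2\nu r^2w\le Le^{-L}\le1/2$.

(ii) Use $r\le\partial_rL/(4\nu)$ and substitute $y=L$ on each ray:
$$
\mathbb E\,\phi(L)=\int_0^{2\pi}\!\!\int_0^{R(\psi)}\phi(L)\,r\,dr\,d\psi\le\frac{2\pi}{4\nu}\int_0^\infty\phi(y)\,dy.
$$

(iii) The disc $r\le\eta/2$ lies in the square, and $p(1-p),q(1-q)\ge\eta/4$ on it. There the identity in (5) gives $\partial_rL\le4nr/\eta$, so $L\le2nr^2/\eta$. On the smaller disc $r\le\eta/(2\sqrt n)$ we therefore have $w\ge1-L\ge3/4$. Hence $Z\ge\frac34\cdot\frac{\pi\eta^2}{4n}\ge\frac{\eta^2}{2n}$. □

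### B.3 Proof of Theorem 3.3

*Proof.* Write $x=\boldsymbol P(p,q)_{s_n,1}$, which is either $p$ or $1-q$. A subscript $k$ denotes evaluation at task $k$. Thus $\alpha_k=w_k/\sum_jw_j$ and $f_K^*(s_{1:n})=\sum_k\alpha_kx_k$.

**(i)** Let $D$ be the left side of (3), so that $D\le\sum_{k\ne k^\star}\alpha_k\le1$. Put $t=\delta n/(\kappa_1K)$. The claim $D\le e^{1-t}$ is trivial if $K=1$ or $t\le1$, so assume $K\ge2$ and $t>1$.

Let $M_k=\min_{j\ne k}L_j$, which is nonnegative and independent of $L_k$. For $k\ne k^\star$ we have $M_k=L_{k^\star}\le L_k$, and so $\alpha_k\le w_k/w_{k^\star}=e^{-(L_k-M_k)}$. Since $y\mapsto y^{1/t}$ is increasing and subadditive on $[0,\infty)$,
$$
D^{1/t}\le\sum_{k=1}^K e^{-(L_k-M_k)/t}\,\mathbb I\{L_k\ge M_k\}.
$$
For fixed $M_k$, the $k$-th term is a function of $L_k$ whose integral over $[0,\infty)$ equals $t$. Markov's inequality and Lemma B.1(ii) now give
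$$
\mathbb P(D>e^{-t})\le e\,\mathbb E\,D^{1/t}\le\frac{e\pi Kt}{\gamma n}=\delta.
$$

**(ii)** Put $m=f^*_{\rm unif}(s_{1:n})$ and $\tau=\kappa_2\sqrt{\log(3/\delta)/K}$. The hypothesis on $n/K$ says exactly that $\tau\le1/\sqrt\nu$. For a sign $\sigma\in\{-1,1\}$, define
$$
X=w\,\big(\sigma(x-m)-\tau\big).
$$
Then $\sigma(f_K^*(s_{1:n})-m)>\tau$ if and only if $\sum_kX_k>0$. Since $m$ is the posterior mean $\mathbb E[wx]/Z$, we have $\mathbb EX=-\tau Z$.

Let $\hat x=N_{s_n,1}/N_{s_n}$ be the value of $x$ at $(\hat p,\hat q)$. Then $|x-\hat x|\le r$, and (2) gives $|\hat x-m|\le1/(N_{s_n}+2)\le1/(2\sqrt\nu)$. By Lemma B.1(i) and $w\le1$,
$$
|X|\le\sqrt w\,\big(\sqrt w\,r+|\hat x-m|+\tau\big)\le2\sqrt{w/\nu}.
$$
This single bound shows both that $\mathbb EX^2\le4Z/\nu$ and that $|\lambda X|\le1$ for $\lambda=\nu\tau/8$. Using $e^y\le1+y+y^2$ for $|y|\le1$, we obtain
$$
\mathbb E\,e^{\lambda X}\le1-\lambda\tau Z+\frac{4\lambda^2Z}{\nu}=1-\frac{\nu Z\tau^2}{16}\le e^{-\tau^2/\kappa_2^2}.
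$$
The last step uses $\nu Z\ge\gamma\eta^2/4=16/\kappa_2^2$, which is Lemma B.1(iii). By Markov's inequality and independence,
$$
\mathbb P\Big(\sum_kX_k>0\Big)\le\big(\mathbb E\,e^{\lambda X}\big)^K\le e^{-K\tau^2/\kappa_2^2}=\frac\delta3.
$$
Summing over the two signs shows that (4) fails with probability at most $2\delta/3$. □

## C PROOFS IN SECTION 3.3

This appendix is not needed for Theorem 3.3. It condenses the argument of Anonymous (2027, Appendix D), with Appendix B supplying the estimates.

*Proof of Theorem 3.4.* Fix a regular prefix. Lemma B.1(iii) and the hypothesis give $KZ\ge16u$. By convexity, $e^{-w}\le1-(1-1/e)w\le1-5w/8$ for $w\in[0,1]$. Since $\rho_K(s_{1:n})/\rho_{\rm unif}(s_{1:n})=\sum_kw_k/(KZ)$, Markov's inequality yields
$$
\mathbb P\Big(\rho_K(s_{1:n})<\tfrac12\rho_{\rm unif}(s_{1:n})\Big)\le e^{KZ/2}(1-5Z/8)^K\le e^{-KZ/8}\le e^{-u}.
$$
Apply the last line of Section B.3 with $\delta/(4n^2)=3e^{-u}$ in place of $\delta$. Except with total probability $\delta/(4n^2)$, we then have both
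$$
\rho_K(s_{1:n})\ge\tfrac12\rho_{\rm unif}(s_{1:n}),\qquad |f_K^*(s_{1:n})-f^*_{\rm unif}(s_{1:n})|\le\kappa_2\sqrt{u/K}. \tag{6}
$$
The tuple $(s_1,s_n,N_{00},N_{11})$ determines all four transition counts, because they sum to $n-1$ and $N_{01}-N_{10}=s_n-s_1$. So (6) depends on the prefix only through this tuple, which takes at most $4n^2$ values. With probability at least $1-\delta$, (6) therefore holds on all of $\mathcal E_n$. We work on this event.

Given the prefix, the excess loss of $f$ is the relative entropy $\mathrm{KL}(\mathrm{Bern}(f_K^*)\,\|\,\mathrm{Bern}(f))$. By Pinsker's inequality, this is at least $2(f-f_K^*)^2$. Hence
$$
\epsilon_{K,n}\ge2\sum_{s\in\mathcal E_n}\rho_K(s)\big(f(s)-f_K^*(s)\big)^2\ge\rho_{\rm unif}(\mathcal E_n)\,\mathrm{RMSE}_n(f,f_K^*)^2. \tag{7}
$$

It remains to bound $\rho_{\rm unif}(\mathcal E_n)$ from below. Swapping the two states preserves regularity and the uniform prior, so this probability does not depend on $\boldsymbol\mu$. For each task, the ergodic theorem for finite Markov chains gives
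$$
\big(\hat p,\ \hat q,\ N_0/(n-1)\big)\to\big(p,\ q,\ q/(p+q)\big)\quad\text{almost surely}.
$$
Thus $\mathbb P(\mathcal E_n\mid p,q)\to1$ on a neighborhood of $(1/2,1/2)$, and Fatou's lemma gives $\liminf_n\rho_{\rm unif}(\mathcal E_n)>0$. The nonzero values of $\rho_{\rm unif}(\mathcal E_n)$ consequently have an infimum $b>0$ that depends only on $(\eta,\gamma)$.

Take $c_2=\max\{\kappa_2,b^{-1/2}\}$. The first claim follows from (7). The second follows from the first, (6), and the triangle inequality. □
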